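\documentclass[10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\allowdisplaybreaks

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\NF}{\mathrm{NF}}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\IFB}{\mathrm{IF}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\XY}{\mathrm{XY}}
\DeclareMathOperator{\supp}{supp}

\title{Independent Feedback in the Finite Additive Multiple-Access Channel: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kosut, Effros, and Langberg characterized the finite additive multiple-access channels (MACs) in which feeding back an independent copy of the channel output raises a transmitter's maximal rate above its value under perfect feedback. A short proof of this characterization is given. The code has two phases: one transmitter records its feedback, and then sends the uncompressed record as its message in an ordinary MAC code. Neither the compress-forward bound nor a perturbation argument is needed, and the group serves only to relabel outputs. The proof also covers channels that the original argument misses. Binning the record recovers the same authors' sufficient condition for arbitrary finite MACs.
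\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless point-to-point channel unchanged \cite{shannon}, but it can enlarge the capacity region of a multiple-access channel (MAC) \cite{gaarder,coverleung,ozarow}. To locate the source of this benefit, Kosut, Effros, and Langberg \cite{kel} compare \emph{perfect feedback}, where the encoders see the decoder's output, with \emph{independent feedback}, where they see a fresh output drawn from the same inputs. Perfect feedback never increases the \emph{single-rate capacity}, which is the largest rate available to one transmitter. They show that independent feedback can.

Their main result \cite[Theorem~6]{kel} determines when this happens in a finite \emph{additive} MAC: there is a gain exactly when two degeneracy conditions both fail. The proof of the gain has two stages. The first perturbs the compress-forward bound for the relay channel \cite{coverelgamal} to get a sufficient condition for general MACs \cite[Theorem~5]{kel}. The second, which is the longer, checks this condition at a capacity-achieving distribution of maximal support, by another perturbation and a pigeonhole argument in the group. This suggests the following question.

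\begin{question}\label{q:main}
What does the failure of each degeneracy condition provide to the transmitters, and can a code use it directly?
\end{question}

In this work, we answer Question~\ref{q:main} for finite additive MACs. When the first condition fails, the idle transmitter can send at a positive rate at no cost to the active one. When the second fails, two independent looks at each input give a larger capacity than one look. The idle transmitter can therefore record its feedback during a short first phase, and deliver the record for free during a second phase (Lemma~\ref{lem:forward}). The first phase runs at the two-look capacity and the second at the one-look capacity, so the average exceeds the latter. Together with the cut-set bound, this proves the full characterization (Theorem~\ref{thm:additive}), for either transmitter and for any group, abelian or not.

The saving comes from letting the two phases use unrelated input distributions. We only need a second look to help under \emph{some} distribution, and this can be decided in a few lines for any finite channel, with no group structure (Lemma~\ref{lem:looks}). The argument of \cite{kel} needs a second look to help under a distribution that is \emph{optimal for one look}. Example~\ref{ex:gap} shows that there may be no such distribution, so the present proof also closes a gap in the original one. Although we do not use the sufficient condition \cite[Theorem~5]{kel}, we show that it too follows from the two-phase code once the record is binned (Theorem~\ref{thm:sufficient}).

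Several ingredients come from \cite{kel}: the view of the idle transmitter as a relay that gives the decoder a second look, the cut-set converse, the relabeling of outputs, the fact that a useless second look makes the channel rows in use equal or disjoint, and the divergence argument for the first degeneracy condition. All that we need of these is proved below. Independent feedback is an instance of generalized feedback \cite{carleial}. Listening in one slot and forwarding in the next is the usual schedule in half-duplex relaying, e.g., \cite{hostmadsen,lei}, and Slepian-Wolf forwarding appears in \cite{huli}; Lemma~\ref{lem:forward} is an elementary scheme of this type. Channels with several looks are studied in \cite{rameshwar}, and the variable $K$ below is a common part in the sense of \cite{gacs}. Our contribution is the reduction to the two-look capacity, together with Lemma~\ref{lem:looks}.

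\section{Model}

\emph{Notation:} Logarithms are in base $2$, $X^i=(X_1,\ldots,X_i)$, and $D(\cdot\|\cdot)$ is Kullback-Leibler divergence. For a point-to-point channel $W$, the \emph{row} $W_x$ is the output distribution under input $x$, and $\supp W_x$ is its support.

We consider a memoryless MAC $p(y|x_1,x_2)$ with input alphabets $\calX_1,\calX_2$ and output alphabet $\calY$. As in the proofs of \cite{kel}, every channel is \emph{finite}: the input alphabets are finite, and so is the number $L$ of outputs that can occur. (We let $\calY$ contain further symbols that never occur, so that a group such as $\mathbb{Z}$ can act on it by translation.)

At time $i$, the channel draws $Y_i,Y_i',Y_i''$ independently from $p(\cdot|X_{1i},X_{2i})$. The messages $M_1,M_2$ are independent and uniform, and the decoder estimates them from $Y^n$. Transmitter $j$ computes $X_{ji}$ from $M_j$ and its past feedback $Y_j^{i-1}$. The four models of \cite{kel} are:
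\begin{itemize}
\item No feedback (NF): $Y_{1i}$ and $Y_{2i}$ are constant.
\item Perfect feedback (PF): $Y_{1i}=Y_{2i}=Y_i$.
\item Independent feedback (IF): $Y_{1i}=Y_{2i}=Y_i'$.
\item Doubly-independent feedback (DF): $Y_{1i}=Y_i'$ and $Y_{2i}=Y_i''$.
\end{itemize}
For model XY, $\calC_{\XY}$ is the closure of the set of rate pairs achievable with vanishing average probability of error. The single-rate capacity $C_{j,\XY}$ is the largest $R_j$ in $\calC_{\XY}$ when the other rate is zero.

The proof of Theorem~\ref{thm:additive} relies on three textbook facts.
\begin{itemize}
\item[F1.] \emph{Channel coding} \cite[Ch.~3]{elgamalkim}. At any rate below $I(X;Y)$, a codebook drawn i.i.d.\ from $p(x)$ has vanishing expected probability of error.
\item[F2.] \emph{MAC coding} \cite[Ch.~4]{elgamalkim}. If $X_1$ and $X_2$ are independent, then $(I(X_1;Y|X_2),I(X_2;Y))\in\calC_{\NF}$.
\item[F3.] \emph{Optimality conditions} \cite[Theorem~4.5.1]{gallager}. If $p(x)$ achieves the capacity $C$ of $W$ and induces the output distribution $q$, then $D(W_x\|q)\le C$ for all $x$, with equality when $p(x)>0$.
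\end{itemize}

\section{Forwarding the feedback gives a second look}

For $\{j,k\}=\{1,2\}$, define the one-look, two-look, and full-cooperation capacities
\begin{align}
C_j&=\max_{p(x_j),x_k} I(X_j;Y|X_k=x_k),\label{eq:one}\\
C_j^{(2)}&=\max_{p(x_j),x_k} I(X_j;Y,Y'|X_k=x_k),\label{eq:two}\\
C_\Sigma&=\max_{p(x_1,x_2)} I(X_1,X_2;Y).
\end{align}
We begin with the standard bounds; compare \cite[Propositions~3 and~4]{kel}.

\begin{proposition}\label{prop:cutset}
In a finite MAC, $C_{j,\NF}=C_{j,\PF}=C_j$, and for $\XY\in\{\IFB,\DF\}$,
\begin{equation}\label{eq:cutset}
C_j\le C_{j,\XY}\le\min\{C_\Sigma,C_j^{(2)}\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:cutset}.
\end{IEEEproof}

Next we give the two-phase code.

\begin{lemma}\label{lem:forward}
In a finite MAC, let $(R_1,R_2)\in\calC_{\NF}$, and let $t>0$ satisfy $t\log L<R_2$. Then
\begin{equation}
C_{1,\IFB},\,C_{1,\DF}\ge\frac{R_1+tC_1^{(2)}}{1+t}.
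\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $x_2$ attain the maximum in \eqref{eq:two}, and let $m=\lfloor tn\rfloor$. Take two codes whose probabilities of error vanish as $n\to\infty$. Code A is a length-$m$ code for the channel from $X_1$ to $(Y,Y')$ with $X_2=x_2$, with rate tending to $C_1^{(2)}$ (F1). Code B is a length-$n$ MAC code without feedback, with rates tending to $(R_1,R_2)$. Identify the second message set of code B with $\mathbb{Z}_N$. For large $n$ we have $N\ge L^m$, so there is an injection $\phi$ from the possible length-$m$ output sequences into $\mathbb{Z}_N$. Let $S$ be uniform on $\mathbb{Z}_N$, drawn independently, and known to all parties.

\emph{Encoding:} Transmitter 1 has a message $(M_A,M_B)$. In the first $m$ channel uses it sends $M_A$ with code A, while transmitter 2 sends the constant $x_2$ and records $Y_2^m$. In the next $n$ uses they send the pair $(M_B,\phi(Y_2^m)+S)$ with code B.

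\emph{Decoding:} The receiver decodes code B, which yields $M_B$ and $Y_2^m$. It then applies the decoder of code A to $(Y^m,Y_2^m)$.

\emph{Probability of error:} Under both IF and DF, $(Y^m,Y_2^m)$ is the output of the channel for which code A was designed. The shift $S$ makes the message pair of code B uniform. Hence the probability of error is at most the sum of those of the two codes, and this remains true for some fixed value of $S$. The rate tends to $(R_1+tC_1^{(2)})/(1+t)$.
\end{IEEEproof}

Replacing $\phi$ by a binning function gives the sufficient condition of \cite{kel} for general channels. It is not needed in Section~\ref{sec:additive}.

\begin{theorem}[{\cite[Theorem~5]{kel}}]\label{thm:sufficient}
In a finite MAC, let $p^*(x_j),x_k^*$ attain the maximum in \eqref{eq:one}, let $X_j\sim p^*$, and let $\bar x_k\in\calX_k$. Write $q^*$ and $\bar q$ for the distributions of $Y$ given $X_k=x_k^*$ and $X_k=\bar x_k$. Suppose that
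\begin{multline}\label{eq:sufficient}
D(\bar q\|q^*)\left(1-\frac{H(Y|X_j,X_k=x_k^*)}{H(Y'|Y,X_k=x_k^*)}\right)\\
>C_j-I(X_j;Y|X_k=\bar x_k),
\end{multline}
where the denominator is positive and $\infty\cdot0=0$. Then $C_{j,\IFB}$ and $C_{j,\DF}$ both exceed $C_{j,\NF}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sufficient}.
\end{IEEEproof}

\section{Additive Channels}\label{sec:additive}

We now show that an additive MAC gains from independent feedback whenever the upper bound in \eqref{eq:cutset} leaves room for a gain. The class is that of \cite[Definition~1]{kel}.

\begin{definition}
Let $(\calG,+)$ be a group, possibly nonabelian, with identity $0$. Let it act on $\calY$ from the right, so that $y+0=y$ and $(y+g)+g'=y+(g+g')$. A MAC is \emph{additive} if, for some such group and action,
\begin{itemize}
\item $\calX_1$ and $\calX_2$ are subsets of $\calG$ containing $0$,
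\item $p(y|x_1,x_2)=p_{Y|Z}(y|x_1+x_2)$ for a channel $p_{Y|Z}$ with input alphabet $\calZ=\calX_1+\calX_2$, and
\item for all $y\in\calY$ and $z,z'\in\calZ$,
\begin{equation}\label{eq:additive}
p_{Y|Z}(y|z)=p_{Y|Z}(y+(z'-z)|z').
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~6]{kel}}]\label{thm:additive}
For a finite additive MAC and $j\in\{1,2\}$, consider the following conditions.
\begin{enumerate}
\item $C_\Sigma=C_{j,\NF}$.
\item Every distribution of $Z$ on $\calX_j$ admits a random variable $K$ such that $H(K|Z)=H(K|Y)=0$ and $Z\to K\to Y$ is a Markov chain.
\end{enumerate}
If at least one holds, then $C_{j,\IFB}=C_{j,\DF}=C_{j,\NF}$. If both fail, then $C_{j,\IFB}$ and $C_{j,\DF}$ both exceed $C_{j,\NF}$.
\end{theorem}

The proof uses two lemmas. The first interprets condition 2, and has nothing to do with groups.

\begin{lemma}\label{lem:looks}
Let $W$ be a finite channel of capacity $C$, and let $Y,Y'$ be conditionally independent outputs for the input $X$. Then $\max_{p(x)}I(X;Y,Y')=C$ if and only if every $p(x)$ admits a $K$ with $H(K|X)=H(K|Y)=0$ and $X\to K\to Y$.
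\end{lemma}
\begin{IEEEproof}
The maximum is always at least $C$. If $K$ exists, then the row $W_X$ is a function of $K$, so $X\to K\to(Y,Y')$. Since $K$ is a function both of $X$ and of $Y$,
\begin{equation}
I(X;Y,Y')\le H(K)\le I(X;Y)\le C.
\end{equation}

Conversely, suppose that the maximum is $C$. Let $X\sim p^*$ achieve the capacity of $W$, and call an input $u$ \emph{active} if $p^*(u)>0$. Let $q$ be the distribution of $Y$, let $q_2$ be that of $(Y,Y')$, and let $Q_y$ be that of $Y'$ given $Y=y$. We have
\begin{equation}
C+I(X;Y'|Y)=I(X;Y,Y')\le C.
\end{equation}
Thus $p^*$ is optimal for two looks as well, and $I(X;Y'|Y)=0$. The latter says that
\begin{equation}\label{eq:rows}
W_u=Q_y\quad\text{if $u$ is active and $W_u(y)>0$.}
\end{equation}
So active rows with overlapping supports are equal, and $q$ is therefore a constant multiple of $W_u$ on the support of each active row $W_u$. By F3, $D(W_u\|q)=C$, which identifies the constant:
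\begin{equation}\label{eq:multiple}
q=2^{-C}W_u\quad\text{on }\supp W_u.
\end{equation}

We extend \eqref{eq:rows} to all inputs. Take any $x,y$ with $W_x(y)>0$. By F3 for the two-look channel, $D(W_x\times W_x\|q_2)$ is finite, so $q_2(y,y')>0$ for all $y'\in\supp W_x$. Hence $q(y)>0$ and $\supp W_x\subseteq\supp Q_y$. Choose an active $u$ with $W_u(y)>0$, so that $W_u=Q_y$. Then \eqref{eq:multiple} holds throughout $\supp W_x$, and F3 gives
\begin{equation}
C\ge D(W_x\|q)=D(W_x\|W_u)+C.
\end{equation}
Therefore $W_x=W_u=Q_y$.

Under any input distribution we may now take $K=W_X$, which equals $Q_Y$ with probability one. It is a function of $X$ and a function of $Y$. It is also the conditional distribution of $Y$ given $X$, so $X\to K\to Y$.
\end{IEEEproof}

The second lemma is our only use of additivity.

\begin{lemma}\label{lem:relabel}
In an additive MAC, let $\{j,k\}=\{1,2\}$, and let $W$ be the restriction of $p_{Y|Z}$ to inputs in $\calX_j$. For each fixed $x_k$, the channel from $X_j$ to $Y$ is $W$ followed by the bijection $y\mapsto y+x_k$.
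\end{lemma}
\begin{IEEEproof}
The inverse map is $y\mapsto y+(-x_k)$. Note that $\calZ$ contains $0$, $\calX_1$, and $\calX_2$. We must check that
\begin{equation}
p_{Y|Z}(y+x_k|x_1+x_2)=p_{Y|Z}(y|x_j).
\end{equation}
For $j=2$, this is \eqref{eq:additive} with $z=x_2$ and $z'=x_1+x_2$. For $j=1$, apply \eqref{eq:additive} with $z'=0$ to each side. Since $x_2-(x_1+x_2)=-x_1$, both sides equal $p_{Y|Z}(y+(-x_1)|0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:additive}]
Lemma~\ref{lem:relabel} holds for both values of $j$, so we may take $j=1$. By that lemma, $C_1$ and $C_1^{(2)}$ are the one-look and two-look capacities of $W$. By Lemma~\ref{lem:looks}, condition 2 is equivalent to $C_1^{(2)}=C_1$. Condition 1 reads $C_\Sigma=C_1$. If either holds, the bounds in \eqref{eq:cutset} coincide, which proves the first claim.

Suppose that both fail, so $C_1^{(2)}>C_1$ and $C_\Sigma>C_1$. Let $X_1$ achieve the capacity of $W$, and let $X_2$ be uniform and independent of $X_1$. By Lemma~\ref{lem:relabel}, $X_1$ achieves the capacity $C_1$ for every fixed $x_2$. Thus F2 gives $(C_1,r)\in\calC_{\NF}$, where $r=I(X_2;Y)$.

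We claim that $r>0$. Otherwise every $x_2$ induces the same output distribution $q$, and F3 gives $D(p(\cdot|x_1,x_2)\|q)\le C_1$ for all $x_1,x_2$. Every joint input distribution then satisfies
\begin{equation}
I(X_1,X_2;Y)\le\mathbb{E}\,D(p(\cdot|X_1,X_2)\|q)\le C_1,
\end{equation}
since the first two expressions differ by $D(p_Y\|q)\ge0$. This contradicts $C_\Sigma>C_1$.

Now apply Lemma~\ref{lem:forward} to $(C_1,r)$ and let $t$ increase to $r/\log L$. We obtain
\begin{equation}\label{eq:gain}
C_{1,\IFB},\,C_{1,\DF}\ge C_1+\frac{r\,(C_1^{(2)}-C_1)}{r+\log L}>C_1,
\end{equation}
which proves the second claim.
\end{IEEEproof}

The first example below evaluates \eqref{eq:gain} for a channel from \cite{kel}. The second is a channel that has a gain but does not satisfy the hypothesis of Theorem~\ref{thm:sufficient}.

\begin{example} (Binary additive erasure MAC)
The output is the integer sum of two binary inputs, erased with probability $p\in(0,1)$. Here $C_1=1-p$, $C_1^{(2)}=1-p^2$, $r=(1-p)/2$, and $L=4$. Independent feedback therefore raises the single-rate capacity by at least $p(1-p)^2/(5-p)$.
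\end{example}

\begin{example}\label{ex:gap} (Typewriter MAC)
Let $\calG=\calY=\mathbb{Z}_4\times\mathbb{Z}_2$, $\calX_1=\{0,1,2\}\times\{0\}$, and $\calX_2=\{0\}\times\{0,1\}$. Let
\begin{equation}
Y=X_1+X_2+(N_1,N_2),
\end{equation}
with independent $N_1\sim\mathrm{Ber}(1/2)$ and $N_2\sim\mathrm{Ber}(1/4)$. Then $C_1=1$. To attain it, the first output coordinate must be uniform, so the only optimal distribution on $\calX_1$ is $p^*=(1/2,0,1/2)$. The second coordinate has positive capacity, so $C_\Sigma>1$. For uniform $X_1$, two looks leave one bit of uncertainty with probability $1/3$, and none otherwise. Hence $C_1^{(2)}\ge\log3-1/3>1$. Both conditions of Theorem~\ref{thm:additive} fail, and independent feedback helps transmitter 1.

Under $p^*$, however, $Y$ determines $X_1$. Both sides of \eqref{eq:sufficient} are then zero for every $x_2^*$ and $\bar x_2$. So the failure of the two conditions does not imply \eqref{eq:sufficient}, contrary to what is argued in \cite[Appendix~C]{kel}. That argument takes the derivative of mutual information to be strictly negative in the direction of an input that no optimal distribution uses. For the middle input of this channel, the derivative is zero.
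\end{example}

\section{Conclusions and open problems}

In a finite additive MAC, independent feedback raises the single-rate capacity of transmitter $j$ exactly when $\min\{C_\Sigma,C_j^{(2)}\}>C_j$, and uncompressed forwarding is then enough to obtain a gain. Since additivity enters only through Lemma~\ref{lem:relabel}, the same criterion holds for every finite MAC in which changing the other transmitter's input only permutes the output labels.

Two problems are not settled here. The first is to find an exact criterion for arbitrary finite MACs. There the relay may have to use inputs that lower the other transmitter's rate, so the second phase is no longer free. The second is to determine the size of the gain, for which \eqref{eq:cutset} and \eqref{eq:gain} give only bounds.

\appendices

\section{Proof of Proposition~\ref{prop:cutset}}\label{app:cutset}

Take $j=1$. In every model, holding $X_2$ constant achieves $C_1$ by F1.

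For the upper bounds, take a sequence of codes with first rate $R_1$ and vanishing probability of error. In each code, fix $M_2$ at the value with the smallest conditional probability of error. Let $T_i=(Y_i,Y_{2i})$. Then $X_{2i}$ is a function of $T^{i-1}$, and given $(X_{1i},X_{2i})$, $T_i$ is independent of $(M_1,T^{i-1})$. By Fano's inequality,
\begin{align}
nR_1-o(n)&\le I(M_1;Y^n)\le I(M_1;T^n)\nonumber\\
&=\sum_i\big[H(T_i|T^{i-1})-H(T_i|M_1,T^{i-1})\big]\nonumber\\
&\le\sum_i\big[H(T_i|X_{2i})-H(T_i|X_{1i},X_{2i})\big].
\end{align}
The $i$th term is $I(X_{1i};T_i|X_{2i})$. It is at most $C_1$ under NF and PF, and at most $C_1^{(2)}$ under IF and DF. Likewise,
\begin{equation}
I(M_1;Y^n)\le\sum_i\big[H(Y_i)-H(Y_i|X_{1i},X_{2i})\big]\le nC_\Sigma.
\end{equation}
Dividing by $n$ and taking limits gives the stated bounds.

\section{Proof of Theorem~\ref{thm:sufficient}}\label{app:sufficient}

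We use the Slepian-Wolf theorem \cite{slepianwolf} in the following form. If $(U_i,V_i)$ are i.i.d.\ on a finite alphabet and $R>H(V|U)$, then there are maps $\phi$ taking at most $2^{mR}$ values such that $V^m$ can be recovered from $(\phi(V^m),U^m)$ with probability tending to one.

Take $(j,k)=(1,2)$ and $X_1\sim p^*$. Put
\begin{align}
h&=H(Y'|Y,X_2=x_2^*),\\
g&=I(X_1;Y'|Y,X_2=x_2^*),\\
\delta&=C_1-I(X_1;Y|X_2=\bar x_2)\ge0.
\end{align}
Since $Y$ and $Y'$ are conditionally i.i.d.\ given the inputs, $g=h-H(Y|X_1,X_2=x_2^*)$. Thus \eqref{eq:sufficient} says that $g>0$ and
\begin{equation}\label{eq:ratio}
D(\bar q\|q^*)/h>\delta/g.
\end{equation}

We first show that if $(R_1,R_2)\in\calC_{\NF}$ and $0<t<R_2/h$, then
\begin{equation}\label{eq:binned}
C_{1,\IFB},\,C_{1,\DF}\ge\frac{R_1+t(C_1+g)}{1+t}.
\end{equation}
Use the scheme of Lemma~\ref{lem:forward} with $x_2=x_2^*$, and draw code A i.i.d.\ from $p^*$ at any rate below $I(X_1;Y,Y'|X_2=x_2^*)=C_1+g$. Averaged over this codebook, the first-phase pairs $(Y_i,Y_{2i})$ are i.i.d.\ with $H(Y_{2i}|Y_i)=h$. Since $(\log N)/m\to R_2/t>h$, we may take $\phi$ to be a Slepian-Wolf map for this source, and let the receiver recover $Y_2^m$ from $\phi(Y_2^m)$ and $Y^m$. Each of the three decoders, when given its true input, has vanishing probability of error on average over the codebook and $S$. The union bound and a choice of codebook and shift give \eqref{eq:binned}.

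Now let $X_2$ be independent of $X_1$, equal to $\bar x_2$ with probability $a$ and to $x_2^*$ otherwise. The rate pair in F2 satisfies
\begin{equation}
R_1=C_1-a\delta,\qquad R_2\ge aD\big(\bar q\,\|\,(1-a)q^*+a\bar q\big),
\end{equation}
where we kept one of the two nonnegative terms of $I(X_2;Y)$. As $a\to0$, the last divergence tends to $D(\bar q\|q^*)$, whether finite or infinite. By \eqref{eq:ratio}, for small $a>0$ there is a $t$ with $a\delta/g<t<R_2/h$. The right side of \eqref{eq:binned} then equals $C_1+(tg-a\delta)/(1+t)$, which exceeds $C_1=C_{1,\NF}$.

\end{document}
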